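\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{ShaLT: A Round-Optimal Sharded Local Training Method\\ for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local SGD systems such as EDiT synchronize rarely, but they keep a full trainable replica of the model behind every slow link. We determine what local steps can achieve without a replica. Each worker can read the last checkpoint of a $d$-parameter model and take any number of local steps, but it can write only $d/M$ bits, where $M\ge1$. In high dimension, the number of rounds needed to reach error $\epsilon$ is $\Theta(\min\{\epsilon^{-2},M^{1/3}\epsilon^{-2/3}\})$ for Lipschitz convex functions and $\Theta(\min\{\epsilon^{-1/2},M^{1/3}\epsilon^{-1/3}\})$ for smooth convex functions. This cube-root law extends to every H\"older exponent and has no logarithmic gap. The lower bound holds for all randomized algorithms. It is attained by \textbf{ShaLT}, a \textbf{Sha}rded \textbf{L}ocal \textbf{T}raining method that uses one-bit compression error as smoothing noise and recomputes the iterates that it cannot store. ShaLT takes exponentially many local steps. A variant, \textbf{P-ShaLT}, takes polynomially many and solves Lipschitz problems in $O(M^{1/4}\epsilon^{-1})$ rounds. For fixed $M$, this is a quadratic saving over synchronous training.
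\end{abstract}

\section{Introduction}

Large models are trained with two techniques that pull against each other. Sharding saves memory by giving each device a fraction of the trainable state, and it communicates at every step \citep{zero}. Local SGD saves communication by letting workers run alone for many steps, and it gives each of them the whole state \citep{stich,diloco}. EDiT \citep{edit} combines the two on a device mesh. It shards within groups of well-connected devices, replicates across groups, and synchronizes the replicas periodically. Its authors observe that an earlier combination of sharding with local steps falls back to synchronous behavior.

This design rests on a premise: to communicate rarely, a group must hold a complete replica. The premise limits the model size to the memory of one group, however many groups are available. Existing theory does not test it. Bounds for intermittent communication ignore memory, while bounds for memory-limited optimization concern one machine that can at least store an iterate.

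We resolve the question for high-dimensional convex optimization. Let each worker have $S$ writable bits, and call $M=d/S$ the \emph{sharding factor}. The optimal number of rounds grows as $M^{1/3}$ until it reaches the cost of synchronous training (Table~\ref{tab:main}). The premise is therefore right in one respect and wrong in another. A worker with a replica can finish in one round, whereas workers with a bounded number of bits per parameter need polynomially many rounds. Yet workers with far less than one bit per parameter can still save a polynomial factor by taking local steps.

\begin{table}[h]
\centering
\caption{Rounds needed for error $\epsilon$ at sharding factor $M\ge1$, up to constant factors.}
\label{tab:main}
\def\arraystretch{1.3}
\small
\begin{tabular}{|l|cc|c|}
\hline
 & Lipschitz & Smooth & Local steps per round\\ \hline
Synchronous training & $\epsilon^{-2}$ & $\epsilon^{-1/2}$ & $1$\\
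P-ShaLT (Theorem~\ref{th:poly}) & $M^{1/4}\epsilon^{-1}$ & -- & $M^{1/2}\epsilon^{-2}\log d$\\
ShaLT (Theorem~\ref{th:upper}) & $M^{1/3}\epsilon^{-2/3}$ & $M^{1/3}\epsilon^{-1/3}$ & $2^S$\\ \hline
Lower bound (Theorem~\ref{th:lower}) & $\min\{\epsilon^{-2},M^{1/3}\epsilon^{-2/3}\}$ & $\min\{\epsilon^{-1/2},M^{1/3}\epsilon^{-1/3}\}$ & unlimited\\ \hline
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item Lower Bound: We bound the rounds of every randomized first-order algorithm in terms of its writable bits per parameter. More local steps do not circumvent the bound. Neither do more workers, as long as the dimension is large compared with their number.
\item Optimal Method: ShaLT matches the bound. All workers together need only $O(d\log(1/\epsilon))$ writable bits, which is the order of the size of one $\epsilon$-accurate model.
\item Polynomial Local Work: On Lipschitz problems, P-ShaLT beats synchronous training throughout the range $M\ll\epsilon^{-4}$. Outside this range no method gains more than a constant factor.
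\end{itemize}
These are worst-case oracle results. ShaLT identifies the optimal number of rounds and is not intended as a practical training system.

\section{Related Work}

\citet{woodworth21} found the min-max rate of smooth stochastic convex optimization with intermittent communication and unlimited memory. \citet{wang17} trade rounds against the number of samples stored by workers that each hold a full iterate. Several training methods shrink the writable state. They merge low-rank adapters into frozen weights \citep{relora}, update one slice of the parameters per node \citep{filippova}, keep low-rank optimizer states \citep{lordo}, or distribute experts across workers \citep{fomoe}. Our model follows the first two in separating a frozen checkpoint from a small writable state.

We count memory as proposed by \citet{ws19}. \citet{marsden} proved that query-optimal convex optimization needs superlinear memory, and \citet{blanchard}, \citet{chenpeng} and \citet{menart} strengthened this result. These works count the queries of a single machine. Our hard function borrows from \citet{marsden} the idea of confining the chain of \citet{nemirovski} to the kernel of a random matrix, along with their use of robustly independent queries. Smoothing such a chain goes back to \citet{guzman}. To obtain a tight bound with unlimited queries, we scale the barrier to the number of bits per parameter and smooth it at a different scale from the chain.

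The closest rates come from parallel optimization with polynomially many queries per round and unlimited memory. For Lipschitz functions, \citet{duchi} obtained $O(d^{1/4}\epsilon^{-1})$ rounds and \citet{bubeck} obtained $\tilde O(d^{1/3}\epsilon^{-2/3})$. The exponent $2/3$ is that of ball-oracle acceleration \citep{ball,resque}. Our rates have the same form with $M$ in place of $d$. They do not follow by giving those methods $2^S$ queries, because the answers could be neither stored nor sent. In the other direction, the lower bound of \citet{bubeck} gives at most about $\sqrt M$ rounds against $2^S$ queries, however small $\epsilon$ is. Our lower bound uses the limited length of messages, so it makes no claim about their model.

\section{Method}

\subsection{Overview}
\label{sec:model}

\textbf{Objectives.} For $\nu\in[0,1]$, let $\F_\nu$ be the class of convex functions $f:\R^d\to\R$ that have a minimizer $x^*$ with $\|x^*\|\le1$ and satisfy
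\[
\|g-g'\|\le\|x-x'\|^\nu\qquad\text{for all }g\in\partial f(x),\ g'\in\partial f(x'),
\]
where $0^0=1$. Thus $\F_1$ is the smooth class, and $\F_0$ is the Lipschitz class up to a factor of two. The oracle returns $f(x)$ and a fixed subgradient $g(x)$. We write $f^*=f(x^*)$.

\textbf{Workers.} There are $N$ workers, each standing for one well-connected group of devices. A worker has a state $\sigma\in\{0,1\}^S$, which starts each round at zero. A local step queries $x=\phi(\sigma)$ and sets $\sigma\leftarrow\psi(\sigma,f(x),g(x))$. After $\tau$ local steps, where $\tau$ is any finite number, all $N$ states are appended to a public history. The maps $\phi$ and $\psi$ are arbitrary measurable maps. They may depend on the worker, on a shared random seed, and on the whole history of earlier rounds. In particular, the last checkpoint is readable at no cost, and memory is charged only between oracle calls. The output is a function of the seed and the final history.

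Let $R^*$ be the least number of rounds in which some algorithm returns $x$ with $f(x)-f^*\le\epsilon$, with probability at least $2/3$, for every $f\in\F_\nu$ and every oracle for $f$.

\textbf{One round of ShaLT.} The checkpoint is a triple $(A_0,x_0,z_0)$, consisting of a scalar weight, a model and an auxiliary point. All workers simulate the same \emph{virtual run}, which none of them can store. Algorithm~\ref{alg:main} in the Appendix gives the details.
\begin{enumerate}
\item The inner optimizer is the averaged subgradient iteration of \citet{shikhman} and \citet{cutkosky}:
\begin{equation}
A_k=A_{k-1}+a,\qquad A_kx_k=A_{k-1}x_{k-1}+az_{k-1},\qquad z_k=z_{k-1}-ag_k.
\label{eq:inner}
\end{equation}
Here $g_k$ is a subgradient at a compressed version of $x_k$.
\item The run stops when $z_k$ has moved by $n^{-1/2}$ or when $A_k$ has grown by a prescribed amount. The parameter $n$ is the intended number of rounds. Each worker then reports one segment of the result.
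\item The outer optimizer moves $(A,Ax,z)$ halfway from its initial value to its final value, as in Lookahead \citep{lookahead}.
\end{enumerate}
The halfway step lowers a potential function by $1/(8n)$ whenever the run stops early. Hence only $O(n)$ rounds stop early in expectation. This argument replaces the line search of ball-oracle acceleration and loses no logarithm.

\subsection{One-Bit Queries}

The point $\bar x_k=(A_0x_0+kaz_0)/A_k$ is determined by the checkpoint, so only $u_k=x_k-\bar x_k$ has to be encoded. The stopping rule keeps $\|u_k\|$ below a radius $r$, which is about $n^{-3/2}$ in the later rounds. At each virtual step we draw $G\in\R^{s\times d}$ and $\xi\in\R^s$ from the seed, with fresh standard Gaussian entries, and set
\begin{equation}
\mathrm{Enc}(u)=\sign\Big(\tilde Gu+\sqrt{r^2-\|u\|^2}\,\xi\Big)\in\{\pm1\}^s,\qquad
\mathrm{Dec}(c)=\frac rs\sqrt{\frac\pi2}\,G^\top c.
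\label{eq:code}
\end{equation}
The matrix $\tilde G$ is a finite-precision copy of $G$. This is one-bit sensing \citep{plan} with a dither that makes the size of the error independent of $u$. The decoded vector is close to $u+\rho e$, where $e$ is uniform on the unit sphere and $\rho=r\sqrt{\pi d/(2s)}$.

When $s\ll d$, the error is much larger than $u$ itself. Its law is nearly the same at every step, however, so the run optimizes one fixed smoothed version of $f$. Compression with a prescribed error law has been used for smoothing by \citet{hegazy}. We can afford $\rho\approx\epsilon^{1/(1+\nu)}$. With $s\approx S$ this gives $n^{-3/2}\sqrt M\approx\epsilon^{1/(1+\nu)}$, which is the cube-root law.

\subsection{Local Steps without a Replica}

The vector $u_k$ is a linear combination of $g_1,\dots,g_{k-1}$. Each $g_j$ can be recovered from its code $c_j=\mathrm{Enc}(u_j)$ by repeating one query. A worker that holds the earlier codes can therefore compute the next code a few coordinates at a time.

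P-ShaLT stores all the codes of a round, so it must make them short. ShaLT uses codes of length $\Theta(S)$ and evaluates their recursion with the tree evaluation procedure of \citet{cookmertz}. That procedure reuses three registers across all levels of the recursion, at the price of exponentially many queries.

\section{Theoretical Analysis}

Throughout, $\epsilon\in(0,1/2]$ and $\nu\in[0,1]$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $K=\epsilon^{-2/(1+3\nu)}$ for the classical rate of synchronous first-order methods.

\begin{theorem}
\label{th:lower}
Let $b=S/d>0$ be the number of writable bits per parameter, and assume that
\begin{enumerate}
\item $S\ge C\log(N/\epsilon)$;
\item $d\ge C(1+b)(1+Nb)\,\epsilon^{-12}$.
\end{enumerate}
Then
\begin{equation}
1+R^*\ \ge\ c\,\min\Bigg\{K,\ \bigg(\frac{\epsilon^{-2/(1+\nu)}}{4^{b}-1}\bigg)^{1/3}\Bigg\}.
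\label{eq:lower}
\end{equation}
\end{theorem}

In particular, a bounded number of rounds requires $b\ge\frac1{1+\nu}\log_2(1/\epsilon)-O(1)$. Up to the additive constant, this many bits per parameter suffice to write down an $\epsilon$-optimal point. In this sense a full replica is necessary for a bounded number of rounds.

\begin{theorem}
\label{th:upper}
Let $M=d/S\ge1$, and assume that
\begin{enumerate}
\item $N\ge CM\log(1/\epsilon)$;
\item $d\ge(CM/\epsilon)^{C}$.
\end{enumerate}
Then, for every $f\in\F_\nu$, ShaLT reaches error $\epsilon$ with probability at least $2/3$ in $CM^{1/3}\epsilon^{-2/(3+3\nu)}$ rounds. Moreover, $R^*\le CK$.
\end{theorem}

\begin{theorem}
\label{th:poly}
Under the assumptions of Theorem~\ref{th:upper}, for every $f\in\F_0$, P-ShaLT reaches error $\epsilon$ with probability at least $2/3$ in $CM^{1/4}\epsilon^{-1}$ rounds. It takes $\tau\le CM^{1/2}\epsilon^{-2}\log d$ local steps per round.
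\end{theorem}

Theorem~\ref{th:lower} is proved in Appendix~\ref{app:lower}, and Theorems~\ref{th:upper} and~\ref{th:poly} in Appendices~\ref{app:virtual} and~\ref{app:memory}. Together they give the main result.

\begin{corollary}[Cube-root law]
\label{cor:main}
Let $M=d/S\ge1$, $N\ge CM\log(1/\epsilon)$ and $d\ge(CN/\epsilon)^C$. Then
\begin{equation}
1+R^*=\Theta\Big(\min\Big\{\epsilon^{-\frac2{1+3\nu}},\ M^{1/3}\epsilon^{-\frac2{3(1+\nu)}}\Big\}\Big).
\end{equation}
For the $\kappa^{-1}$-strongly convex members of $\F_1$, with $\kappa\ge4$ and $\epsilon=1/(8\kappa)$, the corresponding quantity is $\Theta(\min\{\sqrt\kappa,(M\kappa)^{1/3}\})$. This accuracy halves the initial bound on the distance to $x^*$.
\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{th:lower} and~\ref{th:upper}, because $4^b-1\le3b=3/M$ for $b\le1$. It also gives the upper bound in the second claim. For the lower bound, take $f\in\F_1$ and put $\tilde f=(1-1/\kappa)f+\|\cdot\|^2/(2\kappa)$. This function is $\kappa^{-1}$-strongly convex and belongs to $\F_1$. Its oracle can be simulated without extra memory. Error $1/(8\kappa)$ for $\tilde f$ implies error at most $2/\kappa$ for $f$, so Theorem~\ref{th:lower} applies.
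\end{proof}

For smooth objectives, local steps thus save a factor of $\Theta(\max\{1,(K/M)^{1/3}\})$ in rounds, and no longer synchronization interval can save more. The saving disappears once the sharding factor reaches the number of synchronous steps.

\section{Conclusion}

We determined the number of rounds needed for high-dimensional convex optimization when no worker can store a model. The answer depends on memory only through the sharding factor, which enters with exponent $1/3$. Replication, as used in EDiT, is necessary for a bounded number of rounds, but it is not necessary for a polynomial saving.

Two questions remain open. The first is the optimal rate with polynomially many local steps. For Lipschitz objectives it lies between Theorems~\ref{th:lower} and~\ref{th:poly}, and for smooth objectives we have no polynomial saving at that cost. The second is the rate between bounded $b$, where \eqref{eq:lower} is tight, and $b\asymp\log(1/\epsilon)$, where a replica fits.

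\begin{thebibliography}{99}
\small
\bibitem[Blanchard et~al.(2023)]{blanchard} M.~Blanchard, J.~Zhang, and P.~Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. \emph{COLT}, 2023.
\bibitem[Bubeck et~al.(2019)]{bubeck} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem[Carmon et~al.(2020)]{ball} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem[Carmon et~al.(2023)]{resque} Y.~Carmon, A.~Jambulapati, Y.~Jin, Y.~T. Lee, D.~Liu, A.~Sidford, and K.~Tian. ReSQueing parallel and private stochastic convex optimization. \emph{FOCS}, 2023.
\bibitem[Chen \& Peng(2023)]{chenpeng} X.~Chen and B.~Peng. Memory-query tradeoffs for randomized convex optimization. \emph{FOCS}, 2023.
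\bibitem[Cheng et~al.(2025)]{edit} J.~Cheng, N.~Gao, Y.~Yue, Z.~Ye, J.~Jiang, and J.~Sha. EDiT: A Local-SGD-based efficient distributed training method for large language models. \emph{ICLR}, 2025. arXiv:2412.07210.
\bibitem[Cook \& Mertz(2024)]{cookmertz} J.~Cook and I.~Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. \emph{STOC}, 2024.
\bibitem[Cutkosky(2019)]{cutkosky} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
\bibitem[Devolder et~al.(2014)]{dgn} O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Mathematical Programming}, 146, 2014.
\bibitem[Douillard et~al.(2023)]{diloco} A.~Douillard et~al. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105, 2023.
\bibitem[Duchi et~al.(2012)]{duchi} J.~Duchi, P.~Bartlett, and M.~Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM Journal on Optimization}, 22, 2012.
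\bibitem[Filippova et~al.(2025)]{filippova} A.~Filippova, A.~Katharopoulos, D.~Grangier, and R.~Collobert. Partial parameter updates for efficient distributed training. arXiv:2509.22418, 2025.
\bibitem[Goldreich(2024)]{goldreich} O.~Goldreich. On the Cook--Mertz tree evaluation procedure. \emph{Electronic Colloquium on Computational Complexity}, 2024.
\bibitem[Guzm\'an \& Nemirovski(2015)]{guzman} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31, 2015.
\bibitem[Hegazy et~al.(2024)]{hegazy} M.~Hegazy, R.~Leluc, C.~T. Li, and A.~Dieuleveut. Compression with exact error distribution for federated learning. \emph{AISTATS}, 2024.
\bibitem[Jovanovi\'c et~al.(2026)]{lordo} A.~Jovanovi\'c et~al. LoRDO: Distributed low-rank optimization with infrequent communication. arXiv:2602.04396, 2026.
\bibitem[Lialin et~al.(2024)]{relora} V.~Lialin et~al. ReLoRA: High-rank training through low-rank updates. \emph{ICLR}, 2024.
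\bibitem[Marsden et~al.(2022)]{marsden} A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. \emph{COLT}, 2022.
\bibitem[Menart et~al.(2026)]{menart} M.~Menart, A.~Nikolov, and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem[Nemirovski(1994)]{nemirovski} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10, 1994.
\bibitem[Nesterov \& Shikhman(2015)]{shikhman} Y.~Nesterov and V.~Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. \emph{Journal of Optimization Theory and Applications}, 165, 2015.
\bibitem[Plan \& Vershynin(2013)]{plan} Y.~Plan and R.~Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. \emph{IEEE Transactions on Information Theory}, 59, 2013.
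\bibitem[Rajbhandari et~al.(2020)]{zero} S.~Rajbhandari, J.~Rasley, O.~Ruwase, and Y.~He. ZeRO: Memory optimizations toward training trillion parameter models. \emph{SC}, 2020.
\bibitem[Sani et~al.(2026)]{fomoe} L.~Sani et~al. FoMoE: Breaking the full-replica barrier with a federation of MoEs. arXiv:2606.19025, 2026.
\bibitem[Stich(2019)]{stich} S.~U. Stich. Local SGD converges fast and communicates little. \emph{ICLR}, 2019.
\bibitem[Wang et~al.(2017)]{wang17} J.~Wang, W.~Wang, and N.~Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. \emph{COLT}, 2017.
\bibitem[Woodworth \& Srebro(2019)]{ws19} B.~Woodworth and N.~Srebro. Open problem: The oracle complexity of convex optimization with limited memory. \emph{COLT}, 2019.
\bibitem[Woodworth et~al.(2021)]{woodworth21} B.~Woodworth, B.~Bullins, O.~Shamir, and N.~Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021.
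\bibitem[Zhang et~al.(2019)]{lookahead} M.~R. Zhang, J.~Lucas, G.~Hinton, and J.~Ba. Lookahead optimizer: $k$ steps forward, 1 step back. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Method}

Algorithm~\ref{alg:main} states the virtual run that underlies both ShaLT and P-ShaLT. Its inputs are real numbers $\bar A\ge2$ and $n\ge\bar A^{1/4}$. The other parameters are
\begin{equation}
a=\frac1{\bar A},\qquad \eta=\frac1{\bar A^{3}},\qquad \rho(A)=(\bar AA)^{-\frac1{2+2\nu}},\qquad \bar\rho=\rho(\bar A)=\bar A^{-\frac1{1+\nu}},\qquad s=\Big\lceil\frac{2d}{n^3\bar\rho^2}\Big\rceil.
\label{eq:params}
\end{equation}
We write $\Pi_D$ for projection onto the ball of radius $D$ around the origin. The map $\mathrm{Round}$ rounds each coordinate toward zero to a multiple of $\eta/\sqrt d$. It moves a vector by at most $\eta$ and does not increase its norm. To obtain $\tilde G$ in \eqref{eq:code}, clip the entries of $G$ to $[-\Lambda,\Lambda]$ and round them to multiples of $1/\Lambda$, where $\Lambda=sd/\eta$.

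\begin{algorithm}[h]
\caption{The virtual run of ShaLT}
\label{alg:main}
\begin{algorithmic}[1]
\State $(A_0,x_0,z_0)\gets(1,0,0)$
\While{$A_0<\bar A$} \Comment{One round}
  \State $\rho\gets\rho(A_0)$, \ $r\gets\rho\sqrt{2s/(\pi d)}$, \ $\Delta\gets\bar A^{1/4}A_0^{3/4}/n$, \ $T\gets\lceil\Delta/a\rceil$
  \For{$k=1$ to $T$} \Comment{Inner optimizer}
    \State $A_k\gets A_{k-1}+a$, \ $x_k\gets(A_{k-1}x_{k-1}+az_{k-1})/A_k$
    \State $\bar x_k\gets(A_0x_0+kaz_0)/A_k$, \ $u_k\gets x_k-\bar x_k$
    \State $c_k\gets\mathrm{Enc}(u_k)$, \ $\hat x_k\gets\Pi_3(\bar x_k+\mathrm{Dec}(c_k))$ \Comment{Fresh $G$ and $\xi$}
    \State $g_k\gets\mathrm{Round}(g(\hat x_k))$, \ $z_k\gets z_{k-1}-ag_k$, \ $J\gets k$
    \State \textbf{if} $\|z_k-z_0\|\ge n^{-1/2}$ \textbf{then break}
  \EndFor
  \State $A^+\gets\frac{A_0+A_J}2$, \ $x^+\gets\frac{A_0x_0+A_Jx_J}{A_0+A_J}$, \ $z^+\gets\Pi_1\big(\frac{z_0+z_J}2\big)$ \Comment{Outer optimizer}
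  \State $(A_0,x_0,z_0)\gets(A^+,x^+,z^+)$
\EndWhile
\State \Return $x_0$
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{th:lower}}
\label{app:lower}

The notation of this subsection is independent of Algorithm~\ref{alg:main}. Consider an algorithm with $R$ rounds and put $n=R+1$. We may assume $R\le K$, so that $n\le2\epsilon^{-2}$. Fix the seed.

For a history $h$ of fewer than $R$ rounds, let $Q(h)$ be the set of all points $\phi(\sigma)$, over all workers and all states of the next round. For a history of $R$ rounds, let $Q(h)$ consist of the output. These sets do not depend on the objective. There are at most $2^{NSR+1}$ histories. The assumptions imply $N\le2^{\min\{S,d\}}$, and hence
\begin{equation}
|Q(h)|\le N2^S\le\min\{4^S,2^{S+d}\}.
\label{eq:Q}
\end{equation}

Let $q=\lfloor d/(b+2)\rfloor$ and $p=d-q$. Let $W\in\R^{p\times d}$ have independent $N(0,1/d)$ entries. Given $W$, let $v_1,\dots,v_n$ be independent and uniform on the unit sphere of $\ker W$, a space of dimension $q$ almost surely. Define
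\[
m=\Big\lceil\frac{NSR}d\Big\rceil+1,\quad \lambda=3\cdot2^{b+4},\quad \beta=\lambda\min\Big\{1,2\sqrt{S/q}\Big\},\quad \gamma=\frac1{64n^{3/2}},\quad \Gamma=n\gamma.
\]
Since $q\ge d/(2b+4)$, we have $\beta\le C\sqrt b$ for $b\le1$ and $\beta\le C2^b$ for $b\ge1$. In both cases
\begin{equation}
\beta^2\le C(4^b-1).
\label{eq:beta}
\end{equation}

We first show that the queries of one round can approach $\ker W$ in only a few directions.

\begin{lemma}
\label{lem:kernel}
With probability at least $1-2^{1-d}$, every history $h$ has a subspace $E(h)$ of dimension less than $m$, determined by $W$ and $h$, such that $\dist(x,E(h))\le\lambda\|Wx\|$ for all $x\in Q(h)$.
\end{lemma}

\begin{proof}
Choose $x_1,x_2,\ldots\in Q(h)$ greedily, breaking ties in a fixed order, subject to
\begin{equation}
D_j:=\dist(x_j,\mathrm{span}(x_1,\dots,x_{j-1}))>\lambda\|Wx_j\|.
\label{eq:greedy}
\end{equation}
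If the process stops with fewer than $m$ points, let $E(h)$ be their span.

Now fix a sequence of $m$ points with all $D_j>0$. Given $Wx_1,\dots,Wx_{j-1}$, the vector $Wx_j$ is Gaussian with covariance $D_j^2I_p/d$. Its density is at most $(d/(2\pi D_j^2))^{p/2}$. The unit ball of $\R^p$ has volume at most $(2\pi e/p)^{p/2}$. Therefore \eqref{eq:greedy} has conditional probability at most
\[
\big(\sqrt{ed/p}\,/\lambda\big)^p\le(3/\lambda)^p=2^{-(b+4)p}\le2^{-(b+2)d}=2^{-S-2d}.
\]
Here we used $p\ge d(b+1)/(b+2)\ge d/2$ and $(b+4)(b+1)\ge(b+2)^2$. By \eqref{eq:Q}, a union bound over all histories and sequences gives failure probability at most $2^{NSR+1}2^{-dm}\le2^{1-d}$.
\end{proof}

Define the convex function
\[
w(x)=\sqrt{2\big(\gamma^2+\gamma^2\|x\|^2+\beta^2\|Wx\|^2\big)}\ >\ \gamma\|x\|+\beta\|Wx\|.
\]
We say that $v$ is \emph{hidden at} $x$ if $|\ip vx|<w(x)$. For $v$ uniform on the unit sphere of $\ker W$ and a fixed vector $y$, we use the standard bound
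\begin{equation}
\Pr\big(|\ip vy|>t\|y\|\big)\le2e^{-qt^2/2}.
\label{eq:cap}
\end{equation}

\begin{lemma}
\label{lem:hidden}
Fix a history $h$ and a matrix $W$ as in Lemma~\ref{lem:kernel}. A uniform unit vector $v\in\ker W$ is hidden at every point of $Q(h)$, except with probability at most $m/(q\gamma^2)+2(4/e^2)^S$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto $E(h)$. Since $\E\|Pv\|^2\le m/q$, we have $\|Pv\|\le\gamma$ except with probability $m/(q\gamma^2)$. By \eqref{eq:Q}, \eqref{eq:cap} and Cauchy--Schwarz, except with probability $2\cdot4^Se^{-2S}$, every $x\in Q(h)$ satisfies
\[
|\ip v{x-Px}|\le\min\{1,2\sqrt{S/q}\}\,\|x-Px\|\le\beta\|Wx\|.
\]
When both events hold, $|\ip vx|\le\gamma\|x\|+\beta\|Wx\|<w(x)$.
\end{proof}

\textbf{The hard function.} For a finite list $y$ and $\alpha>0$, let
\[
\smax_\alpha(y)=\max_\theta\big\{\ip\theta y-\tfrac\alpha2\|\theta\|^2\big\},
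\]
where $\theta$ ranges over the probability simplex. This function is convex, is nondecreasing in each entry, and takes a value in $[\max y-\alpha/2,\max y]$. Its gradient is the maximizer $\theta$, which is the projection of $y/\alpha$ onto the simplex and is thus $1/\alpha$-Lipschitz. The maximizer has the form $\theta_i=(y_i-t)_+/\alpha$ with $t\ge\max y-\alpha$. Hence entries with $y_i\le\max y-\alpha$ can be \emph{deleted} without changing the value. For $1\le k\le n$, put
\begin{gather*}
\mathcal C_k(x)=\smax_\gamma\big((\ip{v_j}x-10j\gamma)_{j\le k}\big),\qquad \mathcal B(x)=20n\,(w(x)-3\gamma),\\
f_k(x)=\smax_\Gamma\big(\mathcal C_k(x),\ \mathcal B(x),\ -15\Gamma\big).
\end{gather*}
Each $f_k$ is convex and differentiable, and it depends only on $W,v_1,\dots,v_k$.

\begin{lemma}
\label{lem:hard}
Suppose that $\|W\|\le3$ and $|\ip{v_i}{v_j}|\le1/(2n)$ for all $i\ne j$. Then:
\begin{enumerate}
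\item[(a)] If $v_k,\dots,v_n$ are hidden at $x$, then $f_n=f_k$ in a neighborhood of $x$.
\item[(b)] $f_n$ has a minimizer in the unit ball. If $v_n$ is hidden at $x$, then $f_n(x)-\min f_n\ge\Gamma/2$.
\item[(c)] $\|\nabla f_n(x)-\nabla f_n(x')\|\le H\|x-x'\|^\nu$ for all $x,x'$, where $H=C\gamma^{-\nu}(1+n\beta^{1+\nu})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Being hidden is an open condition, so it suffices to prove equality at $x$. Write $y_j=\ip{v_j}x-10j\gamma$ for $j\le n$. If $y_j\le\max y-\gamma$ for all $j>k$, these entries can be deleted, and $\mathcal C_n(x)=\mathcal C_k(x)$. This case always occurs when $w(x)\le4\gamma$, because then $y_k-y_j>10\gamma-8\gamma$ for $j>k$.

In the remaining case, $w(x)>4\gamma$ and $\max y<y_j+\gamma<w(x)$ for some $j>k$. Both $\mathcal C_k(x)$ and $\mathcal C_n(x)$ are then below $w(x)$, whereas $\mathcal B(x)\ge5nw(x)\ge w(x)+\Gamma$. So the first entry can be deleted from both $f_k(x)$ and $f_n(x)$, and the two values agree.

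(b) We have $f_n\ge-15.5\,\Gamma$ everywhere. The point $x^\circ=-\frac1{2\sqrt n}\sum_jv_j$ satisfies $\|x^\circ\|\le1$ and $Wx^\circ=0$. It also satisfies $\ip{v_j}{x^\circ}\le-\frac1{4\sqrt n}=-16\Gamma$ for all $j$. Hence $\mathcal C_n(x^\circ)\le-16\Gamma$. Since $w(x^\circ)\le2\gamma$, we also have $\mathcal B(x^\circ)\le-20\Gamma$. Deleting these two entries gives $f_n(x^\circ)=-15.5\,\Gamma$.

Now let $v_n$ be hidden at $x$. If $w(x)>4\gamma$, then $\mathcal B(x)>0$. Otherwise $\mathcal C_n(x)\ge-4\gamma-10\Gamma-\gamma/2\ge-14.5\,\Gamma$. In both cases $f_n(x)\ge-15\Gamma$.

(c) The function $w$ is the norm of an affine map whose linear part has norm at most $\mu=5(\gamma+\beta)$. Since $w\ge\gamma$, it follows that $\|\nabla w\|\le\mu$ and $\|\nabla^2w\|\le\mu^2/\gamma$. The Gram matrix of $v_1,\dots,v_n$ has norm at most $3/2$. Write $\nabla f_n=\theta_1\nabla\mathcal C_n+\theta_2\nabla\mathcal B$, where $\theta=\theta(x)$ is the outer maximizer, and put $D=1+20n\mu$. We obtain the following bounds.
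\[
\begin{array}{c|ccc}
 & \nabla\mathcal C_n & \nabla\mathcal B & \theta\\ \hline
\text{norm} & 1 & 20n\mu & 1\\
\text{Lipschitz constant} & 2/\gamma & 20n\mu^2/\gamma & D/\Gamma
\end{array}
\]
A map with norm at most $P$ and Lipschitz constant $L$ is $\nu$-H\"older with constant $(2P)^{1-\nu}L^\nu$. The H\"older constant of $\nabla f_n$ is at most the sum of those of $\nabla\mathcal C_n$, $\nabla\mathcal B$ and $D\theta$. This sum is at most
\[
C\big(\gamma^{-\nu}+n\mu^{1+\nu}\gamma^{-\nu}+D^{1+\nu}(n\gamma)^{-\nu}\big)\le C\gamma^{-\nu}(1+n\mu^{1+\nu}).
\]
The claim follows because $n\gamma^{1+\nu}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Consider an auxiliary execution in which the queries of round $t$ are answered according to $f_t/H$. Let $h_t$ be its history after $t$ rounds. Then $h_{t-1}$ is a function of $W,v_1,\dots,v_{t-1}$. Given these variables, each $v_j$ with $j\ge t$ is uniform on the unit sphere of $\ker W$.

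Let $\mathcal E$ be the event that the hypotheses of Lemma~\ref{lem:hard} hold and that $v_j$ is hidden on $Q(h_{t-1})$ for all $1\le t\le j\le n$. We have $\Pr(\|W\|>3)\le e^{-d/2}$. Together with \eqref{eq:cap} and Lemmas~\ref{lem:kernel} and~\ref{lem:hidden}, this gives
\[
\Pr(\mathcal E^c)\le e^{-d/2}+2^{1-d}+n^2\Big(2e^{-q/(8n^2)}+\frac m{q\gamma^2}+2(4/e^2)^S\Big).
\]
Since $m\le Nbn+2$, we have $n^2m/(q\gamma^2)\le C(1+b)(1+Nb)n^6/d$. The assumptions of the theorem and $n\le2\epsilon^{-2}$ therefore give $\Pr(\mathcal E^c)\le1/10$.

On $\mathcal E$, the function $f_n/H$ belongs to $\F_\nu$. By Lemma~\ref{lem:hard}(a), the functions $f_n$ and $f_t$ have the same values and gradients on $Q(h_{t-1})$. By induction on $t$, the true execution on $f_n/H$ coincides with the auxiliary one. Its output is the point of $Q(h_R)$, where $v_n$ is hidden. By Lemma~\ref{lem:hard}(b), the error is at least
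\begin{equation}
\frac\Gamma{2H}\ \ge\ \frac c{n^{(1+3\nu)/2}+(n^{3/2}\beta)^{1+\nu}}.
\label{eq:error}
\end{equation}

This holds for every seed, and the law of $f_n/H$ does not depend on the seed. By averaging, some function in $\F_\nu$ forces error \eqref{eq:error} with probability at least $9/10$ over the seed. If the algorithm is correct, the right side of \eqref{eq:error} is thus at most $\epsilon$. Hence $n\ge cK$ or $n^3\ge c\,\epsilon^{-2/(1+\nu)}/\beta^2$. Combining this with \eqref{eq:beta} proves \eqref{eq:lower}.
\end{proof}

\subsection{Convergence of the Virtual Run}
\label{app:virtual}

We return to the notation of Algorithm~\ref{alg:main} and ignore memory in this subsection.

\begin{lemma}
\label{lem:code}
Let $\|u\|\le r$, and let $c'$ be the code \eqref{eq:code} computed with $G$ in place of $\tilde G$. Then $\Pr(\mathrm{Enc}(u)\ne c')\le2\eta$. Moreover, on an extension of the probability space there is a uniform unit vector $e\in\R^d$ with
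\[
\E\|\mathrm{Dec}(c')-u-\rho e\|\le3\rho/\sqrt d.
\]
\end{lemma}

\begin{proof}
Let $\bar u=(u,\sqrt{r^2-\|u\|^2})/r$, which is a unit vector in $\R^{d+1}$. Let $\bar G_i$ be the $i$-th row of $(G,\xi)$. The variables $y_i=\ip{\bar G_i}{\bar u}$ are independent standard Gaussians, and $c_i'=\sign(y_i)$.

Some entry of $G$ is clipped with probability at most $sd/\Lambda=\eta$. If no entry is clipped, the $i$-th sign can change only when $|y_i|\le\sqrt d/\Lambda$. This happens for some $i$ with probability at most $s\sqrt d/\Lambda\le\eta$, which proves the first claim.

The components of the rows orthogonal to $\bar u$ are independent of the $y_i$. With $\bar y=\frac1s\sum_i|y_i|$, we can therefore write
\[
\frac1s\sum_ic_i'\bar G_i=\bar y\,\bar u+\frac{\zeta-\ip\zeta{\bar u}\bar u}{\sqrt s},\qquad\zeta\sim N(0,I_{d+1}).
\]
Let $\zeta'$ consist of the first $d$ coordinates of $\zeta$, and put $e=\zeta'/\|\zeta'\|$. Since $r\sqrt{\pi/(2s)}=\rho/\sqrt d$,
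\[
\mathrm{Dec}(c')-u-\rho e=\Big(\sqrt{\tfrac\pi2}\,\bar y-1\Big)u+\frac\rho{\sqrt d}\big(\|\zeta'\|-\sqrt d\big)e-\frac\rho{\sqrt d}\ip\zeta{\bar u}\frac ur.
\]
The scalar $\sqrt{\pi/2}\,\bar y$ has mean $1$ and variance $(\pi/2-1)/s$. Also $\E\big|\|\zeta'\|-\sqrt d\big|\le\E\big|\|\zeta'\|^2-d\big|/\sqrt d\le\sqrt2$. In units of $\rho/\sqrt d$, the expected norms of the three terms are thus at most $\sqrt{1-2/\pi}$, $\sqrt2$ and $\sqrt{2/\pi}$. These numbers sum to less than $3$.
\end{proof}

\begin{proposition}
\label{prop:virtual}
Let $C_0=1700$, $\bar A=6C_0/\epsilon$, $n\ge\bar A^{1/4}$ and $d\ge\bar A^6$. For every $f\in\F_\nu$, with probability at least $2/3$, Algorithm~\ref{alg:main} stops within $(12+48C_0)n$ rounds and returns a point of error at most $\epsilon$.
\end{proposition}

\begin{proof}
\textbf{Deterministic bounds.} In every round, $1\le A_0<\bar A$, $\rho\le1$ and $\Delta\le A_0$. Hence $A_k\le A_0+\Delta+a\le3A_0$ and $A^+\le2A_0$. We have $\|z_0\|\le1$, and $\|z_j-z_0\|<n^{-1/2}\le1$ for $j<J$. Each $x_k$ is a convex combination of such points from this and earlier rounds, so $\|x_k\|\le2$. On the ball of radius $3$, subgradients have norm at most $\|x-x^*\|^\nu\le4$. By \eqref{eq:inner},
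\begin{equation}
u_k=\frac a{A_k}\sum_{j=1}^{k-1}(z_j-z_0)=-\frac{a^2}{A_k}\sum_{j=1}^{k-1}(k-j)g_j.
\label{eq:u}
\end{equation}
Since $(k-1)a\le\Delta$, the definitions \eqref{eq:params} give
\[
\|u_k\|\le\frac{\Delta}{A_0\sqrt n}=n^{-3/2}\Big(\frac{\bar A}{A_0}\Big)^{1/4}\le n^{-3/2}\frac\rho{\bar\rho}\le r.
\]
So the encoder is always well defined.

\textbf{Approximate subgradients.} Let $F_\rho(x)=\E f(x+\rho e)$, with $e$ uniform on the unit sphere. This function is convex in $x$. It is also convex and even in $\rho$, so it is nondecreasing in $\rho\ge0$, and $F_\rho\ge f$. Moreover, $F_\rho(x^*)-f^*\le\rho^{1+\nu}=(\bar AA_0)^{-1/2}$.

Let $\E_k$ denote expectation given everything before the draw of step $k$. Take $e$ from Lemma~\ref{lem:code}. Both $\hat x_k$ and $x_k+\rho e$ lie in the ball of radius $3$, and projection is nonexpansive. Therefore
\[
\E_k\|\hat x_k-x_k-\rho e\|\le3/\sqrt d+6\cdot2\eta\le15\eta.
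\]
For any $y$, convexity and the Lipschitz bound give
\begin{align*}
f(y+\rho e)&\ge f(\hat x_k)+\ip{g(\hat x_k)}{y+\rho e-\hat x_k}\\
&\ge f(x_k+\rho e)+\ip{g(\hat x_k)}{y-x_k}-8\|\hat x_k-x_k-\rho e\|.
\end{align*}
Take expectations and use $\|g_k-g(\hat x_k)\|\le\eta$. For all $\|y\|\le2$, we obtain
\begin{equation}
F_\rho(x_k)-F_\rho(y)\le\ip{\E_kg_k}{x_k-y}+124\eta.
\label{eq:subgrad}
\end{equation}

\textbf{The inner optimizer.} Define the potential
\[
\Phi_k=A_k\big(F_\rho(x_k)-f^*\big)+\tfrac12\|z_k-x^*\|^2\ \ge0.
\]
Apply \eqref{eq:subgrad} to $y=x_{k-1}$ with weight $A_{k-1}$, and to $y=x^*$ with weight $a$. Since $A_kx_k-A_{k-1}x_{k-1}=az_{k-1}$, the sum gives
\[
A_k\big(F_\rho(x_k)-f^*\big)-A_{k-1}\big(F_\rho(x_{k-1})-f^*\big)\le a\ip{\E_kg_k}{z_{k-1}-x^*}+\frac a{\sqrt{\bar AA_0}}+124\eta A_k.
\]
The quadratic term of the potential changes by at most $-a\ip{g_k}{z_{k-1}-x^*}+8a^2$. We also have $\eta A_k\le3a^2$ and $a\le(\bar AA_0)^{-1/2}$. Hence
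\begin{equation}
\E_k\Phi_k-\Phi_{k-1}\le\frac{381\,a}{\sqrt{\bar AA_0}}.
\label{eq:drift}
\end{equation}

\textbf{The outer optimizer.} Let $\Phi^+$ be the potential of $(A^+,x^+,z^+)$, computed with the new radius $\rho(A^+)\le\rho$. Reducing the radius and projecting onto the unit ball can only lower the potential. Convexity of $F_\rho$ and the parallelogram identity then give
\[
\Phi^+\le\tfrac12(\Phi_0+\Phi_J)-\tfrac18\|z_J-z_0\|^2.
\]
The index $J$ is a bounded stopping time, and $aJ/2=A^+-A_0$. Conditionally on the start of the round, \eqref{eq:drift} yields
\[
\E\Big[\Phi^++\tfrac18\|z_J-z_0\|^2\Big]\le\Phi_0+381\,\frac{\E[A^+-A_0]}{\sqrt{\bar AA_0}}\le\Phi_0+1143\,\frac{\E\big[\sqrt{A^+}-\sqrt{A_0}\big]}{\sqrt{\bar A}}.
\]
Each round raises the weight by at least $a/2$, so the number of rounds is bounded. The initial potential is at most $4.5$, and the final weight is at most $2\bar A$. Summing over rounds gives
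\begin{equation}
\E\,\Phi_{\mathrm{final}}+\frac18\,\E\sum_{\text{rounds}}\|z_J-z_0\|^2\le4.5+1143\sqrt2\le C_0.
\label{eq:total}
\end{equation}

\textbf{Counting rounds.} By \eqref{eq:total}, the expected error is at most $C_0/\bar A=\epsilon/6$, and the expected number of rounds with $J<T$ is at most $8C_0n$. In a round with $J=T$ we have $A^+\ge A_0+\Delta/2$, so
\[
(A^+)^{1/4}-A_0^{1/4}\ge\frac{\Delta/2}{4(3A_0/2)^{3/4}}\ge\frac{\bar A^{1/4}}{11n}.
\]
There are therefore at most $11n+1\le12n$ such rounds. Two applications of Markov's inequality, each with failure probability $1/6$, finish the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:upper} and~\ref{th:poly}}
\label{app:memory}

It remains to carry out one round with $S$ bits per worker. Fix the checkpoint and the seed, and let $\bar A$ and $d$ be as in Proposition~\ref{prop:virtual}.

A \emph{program} with $L$ gates on $\ell$-bit words is a sequence
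\[
Y_0=0,\qquad Y_i=\Psi_i(Y_{i'},Y_{i''})\quad(1\le i\le L),
\]
where the indices $i',i''<i$ are fixed. Each $\Psi_i$ is defined on all pairs of words. It is evaluated with one oracle call, at a point determined by $i$ and its two arguments.

\begin{lemma}
\label{lem:program}
Let $\max\{2s,C\log d\}\le\ell\le d$ and $N\ell\ge Cd\log\bar A$. Each worker has a program with $L\le CT^2(d/\ell)\log d$ gates on $\ell$-bit words, such that the $N$ final words determine $(A^+,x^+,z^+)$. Every gate reads only the preceding word and at most one code $c_j$, which is part of an earlier word.
\end{lemma}

\begin{proof}
Put $P_k=\sum_{j\le k}g_j$ and $U_k=\sum_{j<k}(k-j)g_j$. Then $z_k=z_0-aP_k$, and $u_k=-a^2U_k/A_k$ by \eqref{eq:u}. In units of their grids, $P_k$, $U_k$ and $\tilde GU_k$ are integer vectors. Their entries have $O(\log d)$ bits, because $T\le\bar A^2+1$, $s\le d$ and $d\ge\bar A^6$.

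A word holds a buffer of $\lfloor\ell/2\rfloor$ bits, a block of $\Theta(\ell/\log d)$ integer accumulators, and a constant number of further integers. Given $c_j$, one query at $\hat x_j$ reproduces $g_j$ exactly. A \emph{pass} reads the earlier codes in order and accumulates one block of entries of $P_k$, $U_k$ or $\tilde GU_k$. A pass takes $O(T)$ gates, and $O((d/\ell)\log d)$ passes list all the entries of one such vector. Virtual step $k$ has three stages.
\begin{enumerate}
\item List $U_k$ and sum the squares of its entries, which gives $\|u_k\|$.
\item List $\tilde GU_k$ and write the signs in \eqref{eq:code} to the buffer, which gives $c_k$.
\item List $P_k$ and sum the squares of its entries, which decides the stopping test.
\end{enumerate}
Once the run stops, the word records $J$, and the gates of later virtual steps copy it. On malformed words the gates act in an arbitrary fixed way.

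Finally, list $P_J$ and $U_J$, ignoring the codes with index above $J$. Encode each integer entry $t$ with a prefix code of length $O(\log(2+|t|))$. In grid units, both vectors have norm at most $4T^2\sqrt d/\eta=\sqrt d\,\bar A^{O(1)}$. By concavity of the logarithm, the whole string has $O(d\log\bar A)$ bits. Each worker tracks its position in the string and keeps only its own segment of $\lfloor\ell/2\rfloor$ bits. The segments and $J$ determine $(A_J,x_J,z_J)$, and hence the next checkpoint.
\end{proof}

The next lemma is the procedure of \citet{cookmertz}; see also \citet{goldreich}. We include the proof to show that it works for gates that call an oracle.

\begin{lemma}
\label{lem:cm}
For $\ell\ge2$, a worker can compute the final word of a program with $L$ gates on $\ell$-bit words using $C(\ell+L\log\ell)$ bits.
\end{lemma}

\begin{proof}
Let $t=\lceil\log_2(4\ell)\rceil$ and $m=\lceil\ell/t\rceil$. Let $\mathbb F$ be the field with $2^{2t}$ elements, and let $\Sigma\subset\mathbb F$ have $2^t$ elements. After padding, words are elements of $\Sigma^m$. Lagrange interpolation extends $\Psi_i$ to a polynomial map $\hat\Psi_i:\mathbb F^{2m}\to\mathbb F^m$ of total degree at most $2m(2^t-1)<|\mathbb F|-1$.

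The sum of $\omega^j$ over all nonzero $\omega\in\mathbb F$ equals $1$ for $j=0$ and vanishes for $0<j<|\mathbb F|-1$. Consequently, for all $U,V\in\mathbb F^m$,
\begin{equation}
\sum_{\omega\ne0}\hat\Psi_i(\omega U+Y_{i'},\ \omega V+Y_{i''})=\hat\Psi_i(Y_{i'},Y_{i''})=Y_i.
\label{eq:cm}
\end{equation}

Keep three registers in $\mathbb F^m$. We define a procedure $\mathrm{Add}(i,Z)$ that adds $Y_i$ to register $Z$ and restores the other two registers $U$ and $V$, whatever they contain. For $i=0$ it adds a constant. For $i>0$ it does the following for each $\omega\ne0$.
\begin{enumerate}
\item Multiply $U$ and $V$ by $\omega$. Call $\mathrm{Add}(i',U)$ and $\mathrm{Add}(i'',V)$.
\item Add $\hat\Psi_i(U,V)$ to $Z$.
\item Call $\mathrm{Add}(i',U)$ and $\mathrm{Add}(i'',V)$ again. Divide $U$ and $V$ by $\omega$.
\end{enumerate}
The field has characteristic two, so the third step undoes the first. Correctness follows from \eqref{eq:cm} by induction on $i$.

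For the second step, run a counter through all pairs $(y,y')\in\Sigma^{2m}$. For each pair, one oracle call gives $\Psi_i(y,y')$. Multiply it by the Lagrange basis polynomial of that pair, evaluated at $(U,V)$, and add the product to $Z$. The registers and the counter take $O(\ell)$ bits.

The recursion has depth at most $L$. Each level stores $\omega$, the position within the three steps, and the name of the target register, which takes $O(\log\ell)$ bits. These data also determine the current gate. Calling $\mathrm{Add}(L,Z)$ with $Z=0$ computes $Y_L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Take $\bar A=6C_0/\epsilon$, $\ell=\lfloor cS\rfloor$ for a small constant $c$, and
\[
n=\Big(\frac{8d}{\ell\bar\rho^2}\Big)^{1/3}\le CM^{1/3}\epsilon^{-2/(3+3\nu)}.
\]
Then $n\ge\bar\rho^{-2/3}\ge\bar A^{1/3}$ and $s=\lceil\ell/4\rceil\le\ell/2$. Lemma~\ref{lem:program} gives programs with $L\le C\bar A^4M\log d$ gates. The assumption on $d$ ensures that $d\ge\bar A^6$ and $L\log\ell\le\ell$. By Lemma~\ref{lem:cm}, each worker needs at most $C\ell\le S$ bits. It finishes within $2^S$ steps, since no state can repeat before it finishes. Proposition~\ref{prop:virtual} now gives the first claim, with the run cut off after $(12+48C_0)n$ rounds.

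For the bound $R^*\le CK$, we use the following result of \citet{dgn}. Suppose that an oracle $(\tilde f,\tilde g)$ satisfies
\[
0\le f(y)-\tilde f(x)-\ip{\tilde g(x)}{y-x}\le\tfrac{L'}2\|y-x\|^2+\delta'
\]
for all $x,y$ in the unit ball. Then $k$ steps of the fast gradient method on that ball, which uses only $\tilde g$, give error at most $C(L'/k^2+k\delta')$.

For all $\delta>0$ and $t\ge0$, we have $t^{1+\nu}\le\delta+\delta^{-(1-\nu)/(1+\nu)}t^2$. So a subgradient rounded to accuracy $\delta$, together with $\tilde f=f-2\delta$, is such an oracle with $L'=2\delta^{-(1-\nu)/(1+\nu)}$ and $\delta'=5\delta$. The choices $\delta=c\epsilon/k$ and $k=\lceil CK\rceil$ give error at most $\epsilon$. In each round, all workers query the same point. Each keeps one segment of the rounded subgradient, whose encoding has $O(d\log(1/\epsilon))$ bits as in Lemma~\ref{lem:program}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
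Here $\nu=0$, so $\bar\rho=1/\bar A$. Take $\bar A=6C_0/\epsilon$ and $n=4M^{1/4}\bar A$. If $n>\bar A^2$, P-ShaLT runs the synchronous method above, which takes $O(\epsilon^{-2})=O(n)$ rounds of one local step.

Otherwise $T\le\lceil\bar A^2/n\rceil\le2\bar A^2/n$. Since $d\ge\bar A^6\ge n^3$, we also have $s\le4d\bar A^2/n^3$. All the codes of a round therefore occupy
\[
Ts\le\frac{8d\bar A^4}{n^4}=\frac S{32}
\]
bits. Apply Lemma~\ref{lem:program} with $\ell=\lfloor S/4\rfloor$ and evaluate the gates in order. The worker keeps the current word, the codes and a gate counter, which together fit in $S$ bits. The number of local steps is
\[
L\le CT^2M\log d\le CM^{1/2}\epsilon^{-2}\log d.
\]
By Proposition~\ref{prop:virtual}, $O(n)=O(M^{1/4}\epsilon^{-1})$ rounds suffice.
\end{proof}

\end{document}
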